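\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{claim}{Claim}[section]
\newtheorem{assumption}[claim]{Assumption}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{Reasoning without Regret, by Contraction Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outcome rewards tell a reasoning model only whether its final answer is right.
Chitra's Backwards Adaptive Reward Shaping (BARS) turns them into step-level feedback by rescaling them and running a backward solver.
Its main theorem says that, given Bellman contraction and a reward gap $\Delta$, the solver is $\epsilon$-accurate after $O((R_{\max}/\Delta)\log(1/\epsilon))$ steps and the dynamic regret over $T$ rounds is $O(\log T)$.
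We give a self-contained proof, about half a page long, that applies one elementary inequality twice.
It uses no chaining, concentration, viscosity theory or performance difference lemma.
It also proves more: the gap is unnecessary, the bounds hold on every run, and round $t$ needs $O(\log t)$ steps instead of $O(t^2)$.
Finally, we treat the version of the solver whose contraction factor tends to one with the mesh.
There the polynomial bound on the number of steps survives, and an example shows that the logarithmic one does not.
\end{abstract}

\section{Introduction}
A chain of thought can be modeled as a trajectory of a Markov decision process (MDP), with contexts as states and prompts as actions.
When only final answers are rewarded, the optimal value function is a natural score for the intermediate steps.
Chitra~\cite{Chitra} proposed the BARS algorithm for computing such scores online.
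In round $t$ it chooses a reward $r_t$, iterates a backward solver on a mesh until the value is accurate to $\epsilon_t=1/t$, and acts greedily.

\paragraph{The BARS Guarantee.}
The main theorem of~\cite{Chitra} is announced in its abstract under the hypotheses of Bellman contraction and gapped rewards.
It is made formal in two statements.
\begin{itemize}
\item For a fixed reward, the solver reaches accuracy $\epsilon$ in $O((R_{\max}/\Delta)\log(R_{\max}/\epsilon))$ steps, and the static regret is $O((R_{\max}/\Delta)\log T)$~\cite[Claim~4.9]{Chitra}.
\item For BARS, with high probability, round $t$ takes $O(\gamma_2(\supp(r_t),d)^2/\epsilon_t^2)$ steps, and the dynamic regret is $O(\log T)$~\cite[Claim~5.1]{Chitra}. Here $\gamma_2$ is Talagrand's functional.
\end{itemize}

\paragraph{The Existing Proof.}
We know of no proof other than the original one.
It is set in a continuous limit described by viscosity solutions and backward stochastic differential equations.
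It bounds the initial discretization error by generic chaining and concentration, tunes the mesh to $\gamma_2$, and derives the number of steps from the mesh.
The performance difference lemma~\cite{KL} then converts accuracy into regret.
The logarithmic step count comes from a separate two-phase argument based on the gap.\footnote{The first phase~\cite[App.~L]{Chitra} asserts that the errors obey $e_{k+1}\le\gamma e_k-\Delta$. This fails in an MDP with one state, where $e_{k+1}=\gamma e_k$. Our proof therefore also repairs that step.}

\paragraph{Approximate Value Iteration.}
All of our tools are classical.
The inequality we rely on is Blackwell's criterion for a contraction~\cite{Blackwell}.
Summing the one-step errors of a stable scheme goes back at least to Lax and Richtmyer~\cite{LR}, and this step also occurs in~\cite[App.~F]{Chitra}.
Bounds on the loss of a greedy policy are due to Singh and Yee~\cite{SY}, who credit Bertsekas, and to Williams and Baird~\cite{WB}.
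The lossless form for increasing iterates appears in Sidford et al.~\cite[Lemma~4.17]{SWWY}.
The closest general results are the error bounds for approximate value iteration (see~\cite{SL,SWWY}).
Those assume a bound on the error committed at every numerical iterate, whereas we only need convergence, with no rate, at finitely many fixed functions.

\paragraph{This Paper.}
Our contribution is the observation that these tools suffice if one \emph{chooses the number of steps first and the mesh second}.
Contraction fixes a number of steps $K=O(\log(1/\epsilon))$ that does not depend on the mesh.
The error made in $K$ steps vanishes as the mesh is refined, so it never has to be estimated sharply, and chaining has no role.
Since $K$ is already logarithmic, the gap has no role either.
The whole argument is
\[
\text{inequality~\eqref{eq:shift}}
\;\Longrightarrow\;
\left\{\begin{array}{l}
\text{value error (Claim~\ref{claim:value})}\\
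\text{greedy loss (Claim~\ref{claim:greedy})}
\end{array}\right\}
\;\Longrightarrow\;
\text{main theorem (Claims~\ref{claim:static} and~\ref{claim:bars})}.
\]
It is written out in Appendices~\ref{app:value}--\ref{app:bars} and uses no result of~\cite{Chitra}.

The solver has two descriptions in~\cite{Chitra}, which differ as the mesh $\delta$ tends to zero.
In the regret analysis it approximates the Bellman operator of an MDP with a fixed discount $\gamma$.
This is our main setting.
In the scaling limit it advances time by $\delta$ and contracts only by $1-\gamma\delta$.
We treat that version separately in~\S\ref{sec:limit}, on which the main proof does not depend.

\paragraph{Notation.}
\begin{itemize}
\item $\|\cdot\|$ is the supremum norm, and inequalities between functions are pointwise.
\item As in~\cite{Chitra}, $O(\cdot)$ is asymptotic and treats the discount $\gamma$ as a constant.
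\item $\supp(r)$ is the set of states at which some action has non-zero reward.
\item $\gamma_2(X,d)=\inf\sup_{x\in X}\sum_{n\ge0}2^{n/2}d(x,X_n)$, where the infimum is over subsets $X_n\subset X$ with $|X_0|=1$ and $|X_n|\le2^{2^n}$. The term $n=0$ alone gives the only fact we need:
\begin{equation}\label{eq:diam}
\gamma_2(X,d)\ge\tfrac12\,\mathrm{diam}(X).
\end{equation}
\end{itemize}

\section{Markov Decision Processes and their Discretizations}
Fix a compact state space $S\subset\reals^n$ with metric $d$, an action space $A$, a transition kernel $P$, a discount $\gamma\in[0,1)$ and a reward $0\le r\le R_{\max}$.
The Bellman operator is
\[
\cT[u](s)=\max_{a\in A}\Big\{r(s,a)+\gamma\int u(s')\,P(ds'\mid s,a)\Big\}.
\]
For a policy $\pi$, the operator $\cT^\pi$ replaces the maximum by the average over $a\sim\pi(\cdot\mid s)$.
The expected discounted return $V^\pi$ satisfies $V^\pi=\cT^\pi[V^\pi]$.
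We write $J(\pi)=V^\pi(s_0)$ and $J^*=\max_\pi J(\pi)$.
All our bounds are uniform in $s_0$, so they also hold for a random initial state.

A policy $\pi$ is \emph{greedy} for $u$ if $\cT^\pi[u]=\cT[u]$.
BARS presupposes that greedy policies exist.
Formally, we work in a closed space of bounded measurable functions that contains the continuous ones, is preserved by $\cT$ and the solver, and whose members have measurable greedy policies.
If $A$ is finite, for example, one can take all bounded measurable functions.

\paragraph{The Basic Inequality.}
Let $\mathcal F$ be $\cT$ or $\cT^\pi$. Since $P$ is a probability kernel, for every $c\in\reals$,
\begin{equation}\label{eq:shift}
u\le v+c\quad\Longrightarrow\quad\mathcal F[u]\le\mathcal F[v]+\gamma c.
\end{equation}
Taking $c=\|u-v\|$ shows that both operators are $\gamma$-contractions.
Hence $\cT$ has a unique fixed point $V^*$, which is the optimal value.
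Indeed, for $c=\sup(V^\pi-V^*)$ we get $V^\pi\le\cT^\pi[V^*]+\gamma c\le V^*+\gamma c$, so $c\le0$.
If $\pi$ is greedy for $V^*$, then $V^*$ is the fixed point of $\cT^\pi$, so $V^\pi=V^*$.
In particular, $0\le V^*\le R_{\max}/(1-\gamma)$.

\paragraph{Gapped Rewards.}
A reward is $(\Delta,\epsilon)$-gapped if, at each state, every action farther than $\epsilon$ from the best-rewarded action earns more than $\Delta$ less than it.
Unless it is vacuous, this condition forces $R_{\max}/\Delta\ge1$.
So a bound without the factor $R_{\max}/\Delta$ implies the same bound with it.

\subsection{The Backward Solver}\label{sec:solver}
Let $g$ be an initial function, such as the sparse reward, and let $U_k=\cT^k[g]$ be the exact iterates.
The solver on a mesh of size $\delta$ starts from a discretization $V_0^\delta$ of $g$ and computes $V^\delta_{k+1}=\cT^\delta[V^\delta_k]$.
Functions on the mesh are extended to $S$ by taking, or averaging, the values at mesh points within distance $\delta$.
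The \emph{hitting time} is $\tau_\epsilon=\min\{k:\|V_k^\delta-V^*\|\le\epsilon\}$.
Put
\[
\eta_k(\delta)=\|V_0^\delta-g\|+\sum_{j<k}\big\|\cT^\delta[U_j]-\cT[U_j]\big\|.
\]

\begin{assumption}[Stable and Consistent Solver]\label{assm:solver}
Each $\cT^\delta$ is non-expansive in $\|\cdot\|$, and each term of $\eta_k(\delta)$ tends to zero as $\delta\to0$.
\end{assumption}

\paragraph{Comparison with the Original Hypotheses.}
This is weaker than what the original proof assumes.
There $\cT^\delta$ is monotone and non-expansive, $\|\cT^\delta[\phi]-\cT[\phi]\|\le C\delta$ for smooth $\phi$, and the exact values are $L$-Lipschitz~\cite[Claim~4.3, Lemma~F.1]{Chitra}.
Under those hypotheses $\|V_0^\delta-g\|\le L\delta$, and for every smooth $\phi$,
\[
\big\|\cT^\delta[U_j]-\cT[U_j]\big\|\le2\|U_j-\phi\|+C\delta.
\]
Polynomials are dense in the continuous functions on $S$, so Assumption~\ref{assm:solver} follows, even if $C$ depends on $\phi$.
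If the bound $C\delta$ applies to the $U_j$ themselves, as it is used in~\cite[App.~F]{Chitra}, then explicitly
\begin{equation}\label{eq:explicit}
\eta_k(\delta)\le(L+Ck)\,\delta.
\end{equation}

\section{Formal Results}
We first bound the error of the solver and then the loss of a greedy policy.
Together these give the half of the main theorem that concerns a fixed reward.

\subsection{Hitting Times}
\begin{claim}[Value Error]\label{claim:value}
Under Assumption~\ref{assm:solver}, let $E\ge\|g-V^*\|$. Then for all $k$ and $\delta$,
\begin{equation}\label{eq:value}
\|V_k^\delta-V^*\|\le\gamma^kE+\eta_k(\delta).
\end{equation}
Consequently, for $0<\epsilon\le E$,
\[
\tau_\epsilon\le K(\epsilon):=\left\lceil\frac1{1-\gamma}\ln\frac{2E}{\epsilon}\right\rceil
\]
whenever $\eta_{K(\epsilon)}(\delta)\le\epsilon/2$. This condition holds for all sufficiently small $\delta$.
\end{claim}
\noindent The proof is in Appendix~\ref{app:value}.
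We call such a mesh \emph{$\epsilon$-fine}.
Under~\eqref{eq:explicit}, every $\delta\le\epsilon/(2L+2CK(\epsilon))$ is $\epsilon$-fine.
For small $\epsilon$ this includes the mesh of order $\epsilon^2$ chosen in~\cite{Chitra}.

\subsection{Regret Bounds}
\begin{claim}[Greedy Loss]\label{claim:greedy}
Let $\pi$ be greedy for $u$. If $\cT[u]\ge u-c$ for a constant $c$, then $V^\pi\ge u-c/(1-\gamma)$. Consequently,
\[
J^*-J(\pi)\le\frac{2}{1-\gamma}\,\|u-V^*\|.
\]
\end{claim}
\noindent The proof is in Appendix~\ref{app:greedy}.

The \emph{static regret} is $R_T=\sum_{k<T}(J^*-J(\pi_k))$, where $\pi_k$ is greedy for $V_k^\delta$.

\begin{claim}[Main Theorem for a Fixed Reward]\label{claim:static}
Under Assumption~\ref{assm:solver}, let $0\le g\le R_{\max}$ and $0<\epsilon\le R_{\max}/2$.
On every $\epsilon$-fine mesh, $\tau_\epsilon=O(\log(R_{\max}/\epsilon))$, with a constant that depends only on $\gamma$.
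On every mesh,
\[
R_T\le\frac{2R_{\max}}{(1-\gamma)^3}+\frac{2T\eta_T(\delta)}{1-\gamma}.
\]
In particular, $R_T=O(1)$ whenever $\eta_T(\delta)\le1/T$, which holds for all sufficiently small $\delta$.
\end{claim}
\noindent The proof is in Appendix~\ref{app:static}.
Since $R_{\max}/\Delta\ge1$, both bounds of~\cite[Claim~4.9]{Chitra} follow.
The original proof of that claim treats the solver itself as a $\gamma$-contraction that fixes $V^*$.
In that case~\eqref{eq:value} holds with no $\eta$ term, so no condition on the mesh is needed.

\section{Backwards Adaptive Reward Shaping}
The inputs of BARS include a bounded base reward $\tilde r\ge0$ and positive bounds $\lambda_{\min}<\lambda_{\max}$~\cite[Algorithm~1]{Chitra}.
In round $t$ the algorithm
\begin{enumerate}
\item samples a terminal state and updates an estimate of $\gamma_2$;
\item uses the estimate to choose $\lambda_t\in[\lambda_{\min},\lambda_{\max}]$, and sets $r_t=\lambda_t\tilde r$;
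\item runs the solver for $r_t$ up to its hitting time $\tau_t$ for accuracy $\epsilon_t=1/t$;
\item plays a policy $\pi_t$ that is greedy for the last iterate.
\end{enumerate}
Let $V_t^*$, $J_t$ and $J_t^*$ refer to the reward $r_t$.
The \emph{dynamic regret} is $R_T^{\mathrm{dyn}}=\sum_{t=1}^T(J_t^*-J_t(\pi_t))$.

\subsection{The Guarantee}
We allow arbitrary bounded rewards, which may be random and may depend on the past.

\begin{claim}[Main Theorem for BARS]\label{claim:bars}
Suppose that in each round $0\le r_t\le R_{\max}$, the initial function has norm at most $G$, and the solver satisfies Assumption~\ref{assm:solver} and runs on an $\epsilon_t$-fine mesh.
Put $E=1+G+R_{\max}/(1-\gamma)$.
Then on every run:
\begin{enumerate}[label=(\roman*)]
\item \emph{Hitting time.} $\tau_t\le\lceil\ln(2Et)/(1-\gamma)\rceil$.
If two distinct states lie in $\supp(r_t)$ for all large $t$, then in particular $\tau_t=o\big(\gamma_2(\supp(r_t),d)^2/\epsilon_t^2\big)$.
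\item \emph{Dynamic regret.} $R_T^{\mathrm{dyn}}\le2(1+\ln T)/(1-\gamma)$.
\end{enumerate}
\end{claim}
\noindent The proof is in Appendix~\ref{app:bars}.
Taking $r_t=\lambda_t\tilde r$ gives~\cite[Claim~5.1]{Chitra}, since then $\supp(r_t)=\supp(\tilde r)$ in every round.
The proviso in (i) is necessary.
A one-point support has $\gamma_2=0$, and the original bound would then say that the solver needs no steps at all.
This case cannot arise for a continuous $\tilde r$ on a connected space with more than one point, because its support is open.

\paragraph{Uniformity in the Support.}
For sparse Lipschitz rewards, the $\gamma_2$ bound holds in every round with an explicit constant, however small the support is.
Suppose that $S$ is connected, that $r_t(s)$ is $L$-Lipschitz with maximum $R>0$ and vanishes somewhere, and that the initial function takes values in $[0,R]$.
Then $r_t$ takes every value in $(0,R]$ on its support.
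So the support has diameter at least $R/L$, and~\eqref{eq:diam} gives $R\le2L\gamma_2(\supp(r_t),d)$.
Put $x=R/((1-\gamma)\epsilon_t)$.
If $x\le1$, then $\tau_t=0$.
Otherwise Claim~\ref{claim:value} with $E=R/(1-\gamma)$ gives
\[
\tau_t\le\frac{1+\ln(2x)}{1-\gamma}\le\frac{2x^2}{1-\gamma}
\le\frac{8L^2}{(1-\gamma)^3}\cdot\frac{\gamma_2(\supp(r_t),d)^2}{\epsilon_t^2}.
\]

\subsection{The Scaling Limit}\label{sec:limit}
In the second description of the solver~\cite[\S2.3]{Chitra}, $\delta\le1$ is a time step and $\gamma\in(0,1)$ is a discount rate.
Hitting times are measured against the value $\overline V$ of a controlled diffusion with drift $b$ and volatility $\sigma$.
With $X$ denoting one Euler step from $s$, the operator is
\[
\cT^\delta[u](s)=(1-\gamma\delta)\,\mathbf E[u(X)]+\delta\sup_{a\in A}\Big\{r(s,a)+b(s,a)\cdot Z+\tfrac12\mathrm{Tr}\big[\sigma\sigma^{\top}(s,a)\Gamma\big]\Big\}.
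\]
Here $Z=\mathbf E[u(X)\Delta W]/\delta$, where $\Delta W$ is the Brownian increment, and $\Gamma$ stands for the Hessian of $u$.
Adding a constant $c$ to $u$ adds $(1-\gamma\delta)c$ to $\cT^\delta[u]$.
So if $\cT^\delta$ is monotone, it satisfies~\eqref{eq:shift} with $1-\gamma\delta$ in place of $\gamma$, and it has a unique fixed point $V^\delta$.

\begin{assumption}[Regularity of the Limit]\label{assm:limit}
Each $\cT^\delta$ is monotone, $V^\delta$ and $\overline V$ are $L$-Lipschitz, and $|V^\delta-\overline V|\le C\delta$ on a $\delta$-net of $S$.
\end{assumption}
\noindent These are hypotheses of~\cite[Claims~3.1 and~4.3]{Chitra}, and \cite[Claim~5.1]{Chitra} is stated under the regularity assumptions of the sections that contain them.
The last one is a real restriction.
We do not claim that it follows from Lipschitz coefficients alone; see~\cite{JPR} for lower-order rates in that generality.

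\begin{claim}[BARS in the Scaling Limit]\label{claim:limit}
Let Assumption~\ref{assm:limit} hold in every round, with initial error at most $E$, where $E\ge1$.
Put $M=\max\{1,C+2L\}$, and use $\delta=\epsilon_t/(2M)$ in round $t$.
\begin{enumerate}[label=(\roman*)]
\item $\tau_t\le\lceil(2Mt/\gamma)\ln(3Et)\rceil$.
With the proviso of Claim~\ref{claim:bars}, this is $o\big(\gamma_2(\supp(r_t),d)^2/\epsilon_t^2\big)$.
\item If $\overline V_t$ is the optimal value for $J_t$, as it is taken to be in~\cite[App.~M]{Chitra}, then $R_T^{\mathrm{dyn}}\le2(1+\ln T)/(1-\gamma)$.
\item Suppose instead that returns and greedy policies refer to a mesh MDP with rewards $\delta r_t$, discount $1-\gamma\delta$ and Bellman operator $\cT^\delta$.
If the solver starts from zero, then $R_T^{\mathrm{dyn}}\le\frac32(1+\ln T)$.
\end{enumerate}
\end{claim}
\noindent The proof is in Appendix~\ref{app:limit}.
Thus the conclusions of~\cite[Claim~5.1]{Chitra} persist in this setting.
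The logarithmic step count does not, so the hypothesis of Bellman contraction has to mean a factor that stays away from one.

\begin{claim}[Uniform Contraction is Needed]\label{claim:lower}
There is an instance of Assumption~\ref{assm:limit} with $R_{\max}=2$ and a reward that is $(\frac12,\epsilon)$-gapped for every $\epsilon$, in which the solver started at the reward has $\tau_\epsilon\ge1/(27\epsilon)$ for all $\delta\in(0,1]$ and $0<\epsilon\le1/12$.
\end{claim}
\noindent The example is in Appendix~\ref{app:lower}.

\section{Conclusion and Future Work}
The BARS guarantee follows from the monotonicity and discounting of the Bellman operator.
The logarithmic step count comes from contraction, and the logarithmic regret is the harmonic sum of the prescribed tolerances.
Neither depends on the gap, on sparsity, or on the rule that selects $\lambda_t$.
The theorem therefore does not distinguish adaptive shaping from any other bounded choice of rewards.
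Showing an advantage for shaping would require a model that charges for something else, such as samples from an unknown kernel or the size of the mesh.

\appendix

\section{Proof of Claim~\ref{claim:value}}\label{app:value}
Since $\cT^\delta$ is non-expansive,
\[
\|V^\delta_{j+1}-U_{j+1}\|\le\|V_j^\delta-U_j\|+\big\|\cT^\delta[U_j]-\cT[U_j]\big\|.
\]
Hence $\|V_k^\delta-U_k\|\le\eta_k(\delta)$.
By~\eqref{eq:shift}, $\|U_k-V^*\|\le\gamma^kE$.
Adding the two bounds gives~\eqref{eq:value}.
At $k=K(\epsilon)$ its first term is at most $e^{-(1-\gamma)k}E\le\epsilon/2$.
Its second term tends to zero with $\delta$, because $K(\epsilon)$ does not depend on $\delta$. \qed

\section{Proof of Claim~\ref{claim:greedy}}\label{app:greedy}
Let $m=\sup(u-V^\pi)$.
Greediness and~\eqref{eq:shift} give
\[
u-c\le\cT^\pi[u]\le\cT^\pi[V^\pi]+\gamma m=V^\pi+\gamma m.
\]
So $m\le c+\gamma m$, which is the first assertion.
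With $\rho=\|u-V^*\|$, we have $\cT[u]\ge V^*-\gamma\rho\ge u-(1+\gamma)\rho$.
Therefore $V^*-V^\pi\le\rho+(1+\gamma)\rho/(1-\gamma)=2\rho/(1-\gamma)$. \qed

\section{Proof of Claim~\ref{claim:static}}\label{app:static}
Both $g$ and $V^*$ take values in $[0,E]$ for $E=R_{\max}/(1-\gamma)$, so Claim~\ref{claim:value} gives the hitting time.
By Claim~\ref{claim:greedy} and~\eqref{eq:value}, $R_T\le\frac2{1-\gamma}\sum_{k<T}(\gamma^kE+\eta_T(\delta))$.
Summing the geometric series gives the regret bound. \qed

\section{Proof of Claim~\ref{claim:bars}}\label{app:bars}
Fix a run.
In each round the initial function is within $E$ of $V_t^*$, so Claim~\ref{claim:value} gives $\tau_t\le K(1/t)=O(\log t)$.
If $\supp(r_t)$ contains $x\ne y$, then $\gamma_2(\supp(r_t),d)^2/\epsilon_t^2\ge d(x,y)^2t^2/4$ by~\eqref{eq:diam}.
This proves (i).
The iterate at time $\tau_t$ is within $1/t$ of $V_t^*$, so Claim~\ref{claim:greedy} gives
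\[
R_T^{\mathrm{dyn}}\le\frac2{1-\gamma}\sum_{t=1}^T\frac1t\le\frac{2(1+\ln T)}{1-\gamma},
\]
which is (ii). \qed

\section{Proof of Claim~\ref{claim:limit}}\label{app:limit}
Fix a round $t$.
Passing to a nearest point of the net gives $\|V^\delta-\overline V_t\|\le(C+2L)\delta\le\epsilon_t/2$.
Hence $\|V_0^\delta-V^\delta\|\le3E/2$, and by contraction
\[
\|V_k^\delta-\overline V_t\|\le\tfrac32E\,e^{-\gamma\delta k}+\tfrac12\epsilon_t.
\]
This is at most $\epsilon_t$ once $k\ge\ln(3Et)/(\gamma\delta)$.
Since $t\log t=o(t^2)$, part (i) follows from~\eqref{eq:diam} as before.

For (ii), the regret computation in Appendix~\ref{app:bars} applies unchanged, since it uses only the accuracy of the last iterate.

For (iii), non-negative rewards give $V_1^\delta\ge0=V_0^\delta$.
By monotonicity, $\cT^\delta[V_k^\delta]\ge V_k^\delta$ for all $k$.
The optimal value of the mesh MDP is $V^\delta$, and Claim~\ref{claim:greedy} applied to that MDP with $c=0$ gives
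\[
V^{\pi_t}\ge V^\delta_{\tau_t}\ge\overline V_t-\epsilon_t\ge V^\delta-\tfrac32\epsilon_t.
\]
Summing over $t$ finishes the proof. \qed

\section{Proof of Claim~\ref{claim:lower}}\label{app:lower}
Take $S=A=[0,1]$, $b(s,a)=-s$, $\sigma=0$, $\gamma=\frac12$ and $r(s,a)=s+\mathbf 1\{a=1\}$.
Then $Z=0$, and
\[
\overline V(s)=\int_0^\infty e^{-t/2}(se^{-t}+1)\,dt=\tfrac23s+2,
\qquad
\cT^\delta[u](s)=\delta(s+1)+\big(1-\tfrac\delta2\big)\,u\big((1-\delta)s\big).
\]
The operator is monotone with fixed point $V^\delta(s)=\frac{2}{3-\delta}s+2$, so Assumption~\ref{assm:limit} holds with $L=1$ and $C=\frac13$.

Start from $V_0^\delta(s)=\max_ar(s,a)=s+1$.
All iterates are affine, so linear interpolation on a grid would not change them.
Their slopes satisfy $c_0=1$ and
\[
c_{k+1}=\delta+\big(1-\tfrac\delta2\big)(1-\delta)c_k=c_k-\delta\Big(\tfrac{3-\delta}2\,c_k-1\Big).
\]
Thus $1\ge c_k\ge\frac2{3-\delta}\ge\frac23+\frac{2\delta}9$ for all $k$, and each step lowers $c_k$ by at most $\delta/2$.
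If $\|V_k^\delta-\overline V\|\le\epsilon$, then comparing $s=0$ with $s=1$ gives $c_k\le\frac23+2\epsilon$.
This forces $\delta\le9\epsilon$ and $k\delta/2\ge\frac13-2\epsilon\ge\frac16$.
Hence $k\ge1/(27\epsilon)$. \qed

\end{document}
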